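# An Exact Mixing Threshold for Weighted Even Orientations on Lattices of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate the transition from rapid to slow mixing for the local Markov chain on even orientations in which each source and each sink has weight $\gamma$. On a box of side $n$ in $\mathbb Z^d$ with free boundary, where $d\ge150$, the mixing time is $O(n^d\log n)$ for every $0<\gamma<2^{d-1}+1$ and $\exp(\Theta(n^{d-1}))$ for every $\gamma>2^{d-1}+1$. The analogous statement, with threshold $2^{k/2-1}+1$, holds for a class of bipartite lattices of degree $k\ge300$ in every dimension at least two. The phase transition is of first order. Greenberg and Randall conjectured a single threshold for the square lattice, and our result proves the analogue of their conjecture for these lattices. It does not cover lattices of smaller degree, or the mixing time at the threshold itself.

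## 1 Introduction

Local Markov chains for lattice models are expected to mix rapidly on one side of a phase transition and exponentially slowly on the other. The usual proofs of these two facts leave a wide gap. Coupling arguments need weak interactions, while Peierls arguments, which find a bottleneck by erasing a contour, need strong ones.

In the plane the gap can sometimes be closed, because planar duality identifies the critical point. In three or more dimensions the critical points of the Ising and Potts models have no known closed form, even in cases where the mixing time is known to change there [5, 6, 22]. We exhibit a model whose mixing threshold can be computed exactly in any dimension, provided that the lattice has large degree.

### 1.1 Weighted even orientations

An orientation of a graph is *even* if every vertex has even in-degree. Give such an orientation a factor $\gamma>0$ for each source and each sink. On $\mathbb Z^2$ this is a case of the 8-vertex model, and the natural local chain reverses the four edges around a face.

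Greenberg and Randall [12] proved that this chain is slow for large $\gamma$. Their proof erases a *fat contour*, a maximal connected set of vertices that are neither sources nor sinks. They noted that the argument extends to higher dimensions and that the planar chain is rapid for $\gamma$ near $1$. They conjectured that one value of $\gamma$ separates the two behaviors, and they singled out the interval $0<\gamma<1$ as open. Baxter's solution [4] suggests the value $3$ on $\mathbb Z^2$. Later work treats slow mixing in the planar 6-vertex model [11] and approximate counting on 4-regular graphs [7].

There is also a candidate for the threshold away from the plane. Wegner's weak-graph transformation [21] acts on vertex models on any graph, and Balasubramanian, Bulmash, Galitski and Vishwanath [2] observed that it gives self-dual points in any dimension. For our model on a lattice of degree $k$, the self-dual point is $1+2^{k/2-1}$. Self-duality alone does not show that anything happens there, since two transitions could lie on either side of it. We know of no earlier proof that this point is critical in dimension three or more.

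### 1.2 Our results

Let $D\ge2$, and let $\{\pm g_1,\dots,\pm g_d\}\subset\mathbb Z^D$ be a set of $k=2d$ vectors with odd coordinate sums, where $g_1,\dots,g_D$ are the unit vectors. Let $G$ be the graph on $\mathbb Z^D$ joining each $v$ to the points $v\pm g_i$. A *square* is a 4-cycle of $G$. We call $G$ *admissible* if every cycle is a sum of squares modulo 2.

The Cartesian lattice $\mathbb Z^d$ is admissible. So is $\mathbb Z^D$ with all vectors of odd $\ell^1$-norm at most $\rho$, because an edge of length $j\ge3$ forms a square with an edge of length $j-2$ and two unit edges. For $D=3$ and $\rho=7$ this lattice has degree $344$.

Let $\Lambda=\{1,\dots,n\}^D$, and let $E_\Lambda$ be the set of edges with an endpoint in $\Lambda$. The state space consists of the orientations of $E_\Lambda$ in which every vertex of $\Lambda$ has even in-degree. Vertices outside $\Lambda$ are unconstrained. Let $M(\sigma)$ be the number of sources and sinks in $\Lambda$, and let $\pi(\sigma)\propto\gamma^{M(\sigma)}$.

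The local chain $\mathcal M$ picks a uniformly random square meeting $\Lambda$ and forms $\sigma'$ by reversing the edges of that square that lie in $E_\Lambda$. It moves to $\sigma'$ with probability $\pi(\sigma')/(\pi(\sigma)+\pi(\sigma'))$. Put
$$\gamma_c=1+2^{k/2-1}.$$

**Theorem 1.** *Let $G$ be an admissible lattice of degree $k\ge300$ in dimension $D\ge2$, and fix $\gamma>0$.*

1. *If $\gamma<\gamma_c$, the mixing time of $\mathcal M$ is $O(n^D\log n)$.*
2. *If $\gamma>\gamma_c$, the mixing time of $\mathcal M$ is $\exp(\Theta(n^{D-1}))$.*

*The implied constants depend on $G$ and $\gamma$.*

**Theorem 2.** *On the same lattices, the expected fraction of vertices of $\Lambda$ that are sources or sinks is at most $0.01$ if $\gamma\le\gamma_c$. If $\gamma>\gamma_c$, it is at least $0.99$ for all large $n$.*

The proof has three main steps. First, we pass to a random-cluster representation in which each vertex is open or closed. Duality then exchanges open and closed vertices of the same lattice. At $\gamma_c$ the weight of a configuration is an Ising weight, at a temperature independent of $G$, times a factor given by the rank of a matrix over $\mathbb F_2$. Erasing a contour with $\ell$ edges gains $2^{\ell/2}$ from the first factor and loses at most $2^{2\ell/k}$ from the second. This gives a Peierls argument exactly at $\gamma_c$. Our count of contours is a simple version of those in [3, 15].

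Second, the sharpness method of Duminil-Copin, Raoufi and Tassion [10] turns this one estimate into exponential decay for $1<\gamma<\gamma_c$. A separate expansion handles $0<\gamma<1$. We convert the decay into rapid mixing by the method of Yin and Khemani [22].

Last, duality carries the decay to every $\gamma>\gamma_c$. There it shows that large fat contours are rare, which produces a bottleneck.

Section 2 collects background. Section 3 studies the self-dual point and proves Theorem 2. Sections 4 and 5 prove the two parts of Theorem 1, and Section 6 lists open problems.

## 2 Preliminaries

The *mixing time* $\tau$ is the first time at which the chain is within total variation distance $1/4$ of stationarity from every initial state. We use two standard bounds, from [16, Chapter 7] and [9] respectively.

**Theorem 3.** *(a) For a reversible chain $P$ with stationary distribution $\pi$, and a set $\mathcal S$ with $0<\pi(\mathcal S)\le1/2$,*
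$$\tau\ge\frac{\pi(\mathcal S)}{4\sum_{\sigma\in\mathcal S,\,\sigma'\notin\mathcal S}\pi(\sigma)P(\sigma,\sigma')}.$$

*(b) Suppose a positive measure $\mu$ on $\{0,1\}^Q$ satisfies $\operatorname{Ent}_\mu(f^2)\le C\sum_{q\in Q}\mu(\operatorname{Var}_qf)$ for all $f$, where $\operatorname{Var}_q$ is the variance given all coordinates but $q$. Then its heat-bath Glauber dynamics has $\tau=O\big(C|Q|(1+\log\log(1/\min\mu))\big)$.*

From now on $G$ is admissible with $k\ge300$, and $\rho=\max_i\|g_i\|_1$. Positive constants $C,c$ depend only on $G$ and $\gamma$ and may change from line to line.

As in [12], color an edge black ($\sigma_e=1$) if it points from an odd vertex to an even one, and white ($\sigma_e=0$) otherwise. Even orientations become colorings with an even number of black edges at each vertex of $\Lambda$. Sources and sinks become *monochromatic* vertices, and we call the other vertices of $\Lambda$ *bichromatic*. Let $M_v$ be the indicator that $v$ is monochromatic.

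Let $Q$ be the set of squares meeting $\Lambda$. For $x\in\{0,1\}^Q$ put $\sigma_e(x)=\sum_{q\ni e}x_q \bmod 2$. This linear map is onto the even colorings. Indeed, the complement of a box is connected, so the black edges of an even coloring can be completed outside $\Lambda$ to a finite even subgraph, which is a sum of squares. Thus $\pi$ is the image of
$$\mu_\gamma(x)\propto\prod_{v\in\Lambda}\big(1+tM_v(x)\big),\qquad t=\gamma-1,$$
and $\mathcal M$ is the image of the heat-bath Glauber dynamics for $\mu_\gamma$. Upper bounds on the mixing time of the latter therefore apply to $\mathcal M$.

Two vertices, or two edges, are *face-adjacent* if they lie on a common square. A vertex is face-adjacent to at most $k^2$ vertices, and an edge to at most $k^2-1$ edges. Unless another norm is named, distances between vertices are measured in the face-adjacency graph. Its balls and spheres are $B_r(v)$ and $S_r(v)$, and $|B_r(v)|\le C(r+1)^D$. We recall that in a graph of maximum degree $\Delta$, at most $(\mathrm e\Delta)^{j-1}$ connected sets of size $j$ contain a given point.

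Write $\partial A$ for the set of edges with exactly one endpoint in $A$. A *cut* is a finite set of edges that meets every square in an even number of edges.

**Lemma 1.** *Every cut is $\partial A$ for a unique finite set $A$. If a box contains an endpoint of each edge of the cut, then it contains $A$. For each $i$, the edges of the cut parallel to $g_i$ determine $A$. A nonempty cut has at least $k$ edges.*

*Proof.* By admissibility a cut meets every cycle evenly, so it equals $\partial A$ for a set $A$ determined up to complementation. The complement of the box is connected by edges outside the cut, so we can choose $A$ inside the box. On each line $v+\mathbb Zg_i$, the set $A$ is read off from the edges of the cut on that line. A line that meets $A$ contains at least two such edges, and there are $d$ directions. $\square$

## 3 The Self-Dual Point

We begin with a random-cluster representation. Related representations of the planar 8-vertex model are studied in [20].

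Consider linear forms over $\mathbb F_2$ in the variables $x_q$, where $q$ ranges over all squares of $G$. Let $L_v$ be the span of the forms $\sigma_e+\sigma_f$ for edges $e,f$ at $v$. Then $M_v=1$ exactly when every form in $L_v$ vanishes. Write $L_\omega=\sum_{v\in\omega}L_v$. For a finite vertex set $U$, a space $H$ of forms and $t>0$, define
$$\phi^H_{U,t}(\omega)\propto t^{|\omega|}\,2^{-\dim((L_\omega+H)/H)},\qquad\omega\subseteq U.$$
The vertices of $\omega$ are *open* and all others are *closed*. If the other open vertices form the set $\omega$, the conditional odds that $v$ is open are
$$t\,2^{-\dim((L_v+L_\omega+H)/(L_\omega+H))}.$$
These odds increase with $t$, $\omega$ and $H$. Hence the measure is monotonic, satisfies the FKG inequality, and increases stochastically with $t$ and $H$ [13, Chapter 2]. Given that the open set in $U\setminus W$ is $\zeta$, the law on $W$ is $\phi^{H+L_\zeta}_{W,t}$.

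The *free* measure $\phi^0_{U,t}$ has $H=0$. The *wired* measure $\phi^1_{U,t}$ has $H=H_U$, the span of the variables of squares not contained in $U$. Note that $L_v\subseteq H_U$ for $v\notin U$. So for $W\subseteq U$, under either measure, the law on $W$ given the states outside $W$ lies between $\phi^0_{W,t}$ and $\phi^1_{W,t}$. In particular there are translation-invariant monotone limits $\phi^0_t\preceq\phi^1_t$ as $U\uparrow\mathbb Z^D$.

For $\gamma>1$, give the pair $(x,\omega)$, with $\omega\subseteq\Lambda$, the weight
$$t^{|\omega|}\prod_{v\in\omega}M_v(x).\tag{1}$$
The two marginals are $\mu_\gamma$ and $\phi^0_{\Lambda,t}$. In this coupling every bichromatic vertex is closed.

The *clusters* of a finite set $\omega$ are the components of $G$ after $\partial\omega$ is deleted. Each is entirely open or entirely closed, and exactly one is infinite. Define
$$F(\omega)=\sum_a(-1)^{\sum_{uv\in\partial\omega}a_ua_v},\qquad w(\omega)=2^{-|\partial\omega|/2}F(\omega),$$
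where $a:\mathbb Z^D\to\{0,1\}$ is constant on clusters and zero on the infinite cluster. Put $t_c=\gamma_c-1=2^{d-1}$.

**Lemma 2.** *For finite $\omega$ we have $2^{-\dim L_\omega}=t_c^{-|\omega|}w(\omega)$.*

*Proof.* Take a box $\Lambda\supseteq\omega$. The left side is the probability that a uniformly random even coloring of $E_\Lambda$ is monochromatic at every vertex of $\omega$. The indicators that $v$ is monochromatic and that $v$ is even are, respectively,
$$\sum_{a_v\in\{0,1\}}\prod_{e\ni v}\mathbf 1[\sigma_e=a_v]\qquad\text{and}\qquad\frac12\sum_{a_v\in\{0,1\}}\prod_{e\ni v}(-1)^{a_v\sigma_e}.$$
Multiply the first over $v\in\omega$ and the second over $v\in\Lambda\setminus\omega$, set $a=0$ outside $\Lambda$, and average over all colorings.

An edge $uv$ contributes $\frac12\mathbf 1[a_u=a_v]$ if both ends are open, $\mathbf 1[a_u=a_v]$ if both are closed, and $\frac12(-1)^{a_ua_v}$ otherwise. Exactly $d|\omega|+|\partial\omega|/2$ edges have an open end. The average is therefore
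$$2^{-|\Lambda|+|\omega|-d|\omega|-|\partial\omega|/2}F(\omega).$$
Dividing by its value at $\omega=\emptyset$ gives the lemma. $\square$

We now express the duality as a statement about closed vertices. Put $t^*=t_c^2/t$.

**Lemma 3.** *If $\omega$ has law $\phi^0_{\Lambda,t}$, then $\Lambda\setminus\omega$ is stochastically dominated by $\phi^1_{\Lambda,t^*}$.*

*Proof.* Let $\Lambda'$ be the box obtained by enlarging $\Lambda$ by $\rho$ on every side, and let $\hat\omega=\Lambda'\setminus\omega$. Then $\partial\hat\omega$ is the disjoint union of $\partial\omega$ and $\partial\Lambda'$. The finite clusters of $\hat\omega$ are those of $\omega$, together with one more cluster that contains the connected shell $\Lambda'\setminus\Lambda$.

The terms of $F(\hat\omega)$ with $a=0$ on the shell sum to $F(\omega)$. Adding $1$ to $a$ throughout $\hat\omega$ changes the exponent by $\sum_Ka_K|\partial K|$, summed over the components $K$ of $\omega$. Each $|\partial K|$ is even because $k$ is even. Hence $F(\hat\omega)=2F(\omega)$, and $w(\hat\omega)$ is a constant multiple of $w(\omega)$.

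Let $H=L_{\Lambda'\setminus\Lambda}$. By Lemma 2,
$$\phi^H_{\Lambda,t^*}(\Lambda\setminus\omega)\propto(t^*/t_c)^{-|\omega|}w(\hat\omega)\propto(t/t_c)^{|\omega|}w(\omega)\propto\phi^0_{\Lambda,t}(\omega).$$
Since $H\subseteq H_\Lambda$, the lemma follows. $\square$

At $t=t_c$ the free measure is proportional to $w$, and we can carry out a Peierls argument. A *contour* of $\omega\subseteq\Lambda$ is a face-connected component of $\partial\omega$. On any square, all edges of $\partial\omega$ belong to one contour. So each contour $\Gamma$ is a cut, and $\Gamma=\partial A_\Gamma$ with $A_\Gamma\subseteq\Lambda$. The set $\omega$ is the symmetric difference of the sets $A_\Gamma$.

**Lemma 4.** *Under $\phi^0_{\Lambda,t_c}$, a given set $\Gamma$ of $\ell$ edges is a contour with probability at most $2^{-\ell/2+\ell/d}$.*

*Proof.* We first record two properties of $F$. Let $y$ and $z$ list the values of $a$ on the finite open and the finite closed clusters. Then
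$$F=\sum_{y,z}(-1)^{y^TJz}=2^{\dim y+\dim z-\operatorname{rank}J}$$
for a matrix $J$ over $\mathbb F_2$. Setting one variable to zero deletes a row or column and lowers the rank by at most one, so it cannot increase the sum. Also, adding an affine function to the exponent cannot increase the absolute value of such a sum. To see this, sum over $y$ first, which leaves a signed sum over a coset of $\ker J$ or over the empty set.

Suppose $\Gamma$ is a contour of $\omega$, and let $j$ clusters be incident to it. For each such cluster $K$, the set $\partial K\cap\Gamma$ is a nonempty cut, so it has at least $k$ edges. Each edge of $\Gamma$ is incident to two clusters. Hence $j\le2\ell/k=\ell/d$.

Let $\omega'=\omega\triangle A_\Gamma$, so that $\partial\omega'=\partial\omega\setminus\Gamma$. Let $F_0$ be the part of $F(\omega)$ in which $a$ vanishes on these $j$ clusters. The second property gives $F(\omega)\le2^jF_0$. The same sum $F_0$ arises from $F(\omega')$ by setting $a=0$ on the clusters of $\omega'$ that contain an endpoint of $\Gamma$. So the first property gives $F_0\le F(\omega')$.

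Therefore $w(\omega)\le2^{-\ell/2+\ell/d}w(\omega')$. The map $\omega\mapsto\omega'$ is injective, and summing proves the lemma. $\square$

**Lemma 5.** *At most $(\mathrm e^3k^{15})^{\ell/(k-1)}$ face-connected cuts with $\ell$ edges contain a given edge.*

*Proof.* Let $\Gamma$ be such a cut, and put $y=\ell/(k-1)$. An edge parallel to $g_i$ lies on $k-2$ parallelograms spanned by $g_i$ and another generator, and these share no other edge. If the edge is in $\Gamma$, each parallelogram contains a second edge of $\Gamma$. So every closed neighborhood in the face-adjacency graph of $\Gamma$ has at least $k-1$ elements.

Build a set $Y\subseteq\Gamma$, starting from the given edge. While some edge is at distance at least $3$ from $Y$ in this graph, add one at distance exactly $3$. The closed neighborhoods of the elements of $Y$ are disjoint, so $|Y|\le y$. The set $Y$ is connected by jumps of at most three face-adjacencies, and each edge has at most $k^6$ such jumps. So there are at most $(\mathrm ek^6)^y$ possibilities for $Y$.

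Given $Y$, the cut lies in a known set of at most $k^4y$ edges. For some $i$, at most $\ell/d$ edges of $\Gamma$ are parallel to $g_i$, and by Lemma 1 they determine $\Gamma$. There are $d\le k^y$ choices of $i$. The number of choices for these edges is at most
$$(\mathrm ek^4yd/\ell)^{\ell/d}\le(\mathrm ek^4)^{2y}.$$
Multiplying the three bounds gives the lemma. $\square$

**Lemma 6.** *Under $\phi^0_{\Lambda,t_c}$ and under $\phi^0_{t_c}$, each vertex is open with probability less than $0.009$. Under $\phi^0_{t_c}$ there is almost surely no infinite face-connected set of open vertices.*

*Proof.* If $v$ is open, then $v\in A_\Gamma$ for some contour $\Gamma$. Put $\ell=|\Gamma|\ge300$.

Suppose $u,u'$ are open and lie on a common square. A path between them along the square has an even number of edges in $\partial\omega$, and either all or none of these are in $\Gamma$. So $u\in A_\Gamma$ if and only if $u'\in A_\Gamma$. Thus $A_\Gamma$ contains the whole open face-connected component $K$ of $v$.

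At most $\ell$ lines in direction $g_1$ meet $A_\Gamma$. Each does so in at most $\ell$ points, since these points lie on different lines in direction $g_2$. Hence $|K|\le\ell^2$, and $\Gamma$ contains one of the first $\ell$ edges on the ray from $v$ in direction $g_1$.

For $k\ge300$ we have
$$\Big(\frac12-\frac2k\Big)\ln2-\frac{3+15\ln k}{k-1}>\frac1{22}.$$
The left side is increasing in $k$ and exceeds $0.0457$ at $k=300$. Lemmas 4 and 5 now give
$$\phi^0_{\Lambda,t_c}(|K|>j^2)\le\sum_{\ell\ge\max(j+1,\,300)}\ell\,\mathrm e^{-\ell/22}.$$
The right side is less than $0.0087$ for $j=0$ and tends to zero as $j\to\infty$. The bound is uniform in $\Lambda$ and concerns a local event, so it passes to the limit. $\square$

Next we deduce exponential decay below $t_c$, even with wired boundary. Write $\leftrightarrow$ for connection by a face-connected open path, and set
$$\theta_r(t)=\phi^1_{B_{2r}(0),t}\big(0\leftrightarrow S_r(0)\big)\quad(r\ge1),\qquad\theta_0=1.$$
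We use the following two results [10, Theorem 1.1 and Lemma 3.1].

**Theorem 4.** *(a) Let $\nu$ be a monotonic measure on $\{0,1\}^U$ and $f$ an increasing Boolean function. If a decision tree computes $f$ and queries $v$ with probability $\delta_v$, then $\operatorname{Var}_\nu(f)\le\sum_v\delta_v\operatorname{Cov}_\nu(f,\omega_v)$.*

*(b) Let $(f_r)_{r\ge0}$ be a convergent, uniformly bounded sequence of nonnegative, increasing, differentiable functions on $[0,T]$. Suppose $f_r'\ge rf_r/\sum_{i<r}f_i$ for $r\ge1$. Then there is $t_1\in[0,T]$ such that $f_r(t)$ decays exponentially in $r$ for $t<t_1$, and $\lim_rf_r(t)>0$ for $t>t_1$.*

**Lemma 7.** *If $0<t<t_c$, then $\phi^1_t\preceq\phi^0_{t_c}$, and $\theta_r(t)$ decays exponentially in $r$.*

*Proof.* In a box, the exponents defining the free and wired measures differ by $\dim(L_\omega\cap H_\Lambda)=O(n^{D-1})$. The logarithms of the two partition functions, divided by $n^D$, are convex and 1-Lipschitz in $\ln t$. Along a subsequence they therefore have a common convex limit.

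Wherever this limit is differentiable, $\phi^0_t$ and $\phi^1_t$ have the same density of open vertices. Being stochastically ordered, they are then equal. Choosing such a point $t'\in(t,t_c)$ gives $\phi^1_t\preceq\phi^1_{t'}=\phi^0_{t'}\preceq\phi^0_{t_c}$. By Lemma 6, the decreasing sequence $\theta_r(t)$ tends to zero.

Now apply Theorem 4(a) to the measure and event defining $\theta_r$. For $1\le j\le r$, use the tree that explores the open components of $S_j(0)$ inside $B_r(0)$. It queries $v$ only if $v\in S_j(0)$ or a face-neighbor $u\in B_r(0)$ of $v$ is connected to $S_j(0)$. If $u\in S_i(0)$, this connection has probability at most $\theta_{\lfloor|i-j|/2\rfloor}$, by comparison with the wired measure on a ball around $u$.

Averaged over $j$, each query probability is thus at most $5k^2r^{-1}\sum_{i<r}\theta_i$. We also have $t\theta_r'=\sum_v\operatorname{Cov}(f,\omega_v)$ and $1-\theta_r\ge1/(1+t)$. Hence
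$$\theta_r'\ge c\,\frac{r\,\theta_r}{\sum_{i<r}\theta_i}\qquad\text{on }[0,t_c].$$
Theorem 4(b) applies to $\theta_r/c$. Since the limit vanishes below $t_c$, we must have $t_1=t_c$. $\square$

*Proof of Theorem 2.* In the coupling (1), a monochromatic vertex is open with probability $t/(1+t)$. So Lemma 6 gives the first bound at $\gamma_c$, and the expectation of $M$ increases with $\gamma$.

If $\gamma>\gamma_c$, then $t^*<t_c$. By Lemma 3, the limit superior of the expected fraction of closed vertices is at most $\phi^1_{t^*}(0\text{ is open})$. This is less than $0.009$ by Lemmas 6 and 7. All open vertices are monochromatic, so the second bound follows. $\square$

## 4 Rapid Mixing Below the Threshold

Fix $0<\gamma<\gamma_c$. For $v\in\Lambda$, let $Q_r(v)$ be the set of squares in $Q$ that meet $B_r(v)$. We first show that distant squares have little influence, whatever their values.

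**Lemma 8.** *Let $\gamma'$ lie between $1$ and $\gamma$, and let $R\ge2r$. Under $\mu_{\gamma'}$, the conditional laws of $x$ on $Q_r(v)$, given any two configurations outside $Q_R(v)$, differ by at most $C\mathrm e^{-cr}$ in total variation.*

*Proof.* We may assume that $r$ is large. Let $U=B_{2r}(v)$ and $t=\gamma'-1$. By averaging, it suffices to compare two conditionings $\xi,\xi'$ of all squares not contained in $U$. The case $t=0$ is trivial.

*Case $t>0$.* We use a coupling in the style of Alexander [1]. In (1), the law of $\omega\cap U$ given $\xi$ is $\phi^1_{U,t}$ conditioned on a decreasing event. The event is that $\omega\cap U\subseteq\Lambda$ and that the equations imposed by $\omega\cap U$ have a solution extending $\xi$.

We sample the configurations for $\xi$ and $\xi'$, and a third configuration $\omega^1\sim\phi^1_{U,t}$, one vertex at a time with common uniform variables. By the FKG inequality and monotonicity in $H$, a vertex open in either of the first two is open in $\omega^1$. First examine all of $S_{2r}(v)$. Then repeatedly examine the face-neighbors in $U$ of vertices found open in $\omega^1$.

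Let $W$ be the set left unexamined. No square meeting $W$ is fixed by the conditioning or contains an examined open vertex. So the states in $W$, and the variables of the squares meeting $W$, have the same conditional law for $\xi$ and $\xi'$. We couple them to agree.

The coupling succeeds on $Q_r(v)$ unless $B_{r+1}(v)\leftrightarrow S_{2r}(v)$ in $\omega^1$. This has probability at most $|B_{r+1}(v)|\,\theta_{\lfloor(r-1)/2\rfloor}(\gamma-1)$, and Lemma 7 applies.

*Case $-1<t<0$.* Here we use a cluster expansion, in a region shaped so that no vertex is nearly frozen by the conditioning. Let $X$ be the union of the sets
$$u+\Big\{\sum_i\epsilon_ig_i:\epsilon\in\{0,1\}^d\Big\}$$
over all $u$ whose distance from $v$ lies in $[r+d+2,\,2r-d]$. Then $X\subseteq U\setminus B_{r+1}(v)$. Let $\Delta$ be the set of squares of $Q$ contained in $X$.

Every other square of $Q$ is either *inner*, with a vertex at distance less than $r+d+2$ from $v$, or *outer*, with a vertex at distance more than $2r-d$. The squares of $Q_r(v)$ are inner, and those not contained in $U$ are outer. By averaging again, we may let $\xi,\xi'$ prescribe all the outer squares.

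Let $\alpha$ denote the values on the inner squares. Up to a function of $\alpha$ and a function of $\xi$, the probability of $(\alpha,\xi)$ is
$$Z(\alpha,\xi)=\sum_{W\subseteq X\cap\Lambda}\zeta(W),\qquad\zeta(W)=t^{|W|}\Pr[M_u=1\text{ for all }u\in W],$$
where the variables in $\Delta$ are uniform. The weight $\zeta$ factors over the face-connected components of $W$. We claim that
$$|\zeta(W)|\le2^{|W|-(d-1)|W|/4}.\tag{2}$$

To prove this, fix all variables except those of the parallelograms in $\Delta$ spanned by $g_1$ and some $g_i$ with $i\ge2$. Call the two edges of such a parallelogram parallel to $g_i$ its *rungs*. The parallelograms line up in direction $g_1$ to form ladders with disjoint sets of rungs.

The rung colors in a ladder are uniform subject to their sum, and different ladders are independent. Every ladder has at least two rungs, so any $h$ rungs take prescribed colors with probability at most $2^{-h/2}$. By the definition of $X$, each vertex of $X\cap\Lambda$ is incident to a rung for every $i\ge2$. So $W$ is incident to at least $(d-1)|W|/2$ rungs. Summing over the $2^{|W|}$ choices of a color for each vertex gives (2).

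Since $d\ge150$, (2) and the count of connected sets give $\sum_{W'}|\zeta(W')|\mathrm e^{2|W'|}\le|W|$. Here the sum is over face-connected sets $W'$ that meet or are face-adjacent to $W$. This is the Kotecký–Preiss condition [14]. It implies that $\ln Z$ is a sum over connected families of such sets, each term depending only on the weights of the sets in its family. Moreover, the families that cover a given vertex and have total size at least $j$ contribute at most $\mathrm e^{-j}$ in absolute value.

A term can depend on both $\alpha$ and $\xi$ only if its family has total size at least $r-2d-2$. All other terms cancel in
$$\ln\frac{Z(\alpha,\xi)\,Z(\alpha',\xi')}{Z(\alpha,\xi')\,Z(\alpha',\xi)},$$
which is therefore at most $C|U|\mathrm e^{-r}$ in absolute value. This bounds the ratio of the two conditional laws of $\alpha$, and the lemma follows. $\square$

Lemma 8 says nothing about the region next to the conditioned squares, so the classical criteria based on strong spatial mixing do not apply directly. We follow Yin and Khemani [22], who obtain a spectral gap on the torus by rotating the square root of a product measure into that of the Gibbs measure. We give the argument in full because we need it in a box and for entropy.

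For $s\in[0,1]$ let $\mu^s=\mu_{\gamma^s}$, and let $\psi_s=\sqrt{\mu^s}$, a unit vector in $\ell^2(\{0,1\}^Q)$. Let $E^s_{v,r}$ denote $\mu^s$-expectation given the variables outside $Q_r(v)$. The map
$$P^s_{v,r}:f\psi_s\mapsto(E^s_{v,r}f)\psi_s$$
is an orthogonal projection. It is *supported* on $Q_{r+1}(v)$, meaning that it acts as the identity on all other tensor factors. These projections decrease with $r$, and for large $r$ they project onto $\psi_s$. Put
$$V^s_r(\chi)=\sum_{v\in\Lambda}\|(1-P^s_{v,r})\chi\|^2,$$
which increases with $r$.

For $r\ge0$ define $h_{v,r}=(\ln\gamma)(E^s_{v,r-1}M_v-E^s_{v,r}M_v)$, where $E^s_{v,-1}$ is the identity. This function depends only on $Q_{r+1}(v)$ and satisfies $E^s_{v,r}h_{v,r}=0$. By Lemma 8, $|h_{v,r}|\le C\mathrm e^{-cr}$. The sum over $r$ telescopes, so
$$\partial_s\psi_s=\frac12\sum_{v,r}h_{v,r}\psi_s=K_s\psi_s,\qquad K_s=\frac12\sum_{v,r}\big(h_{v,r}P^s_{v,r}-P^s_{v,r}h_{v,r}\big).$$
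The operator $K_s$ is antisymmetric. Hence the solution of $\partial_sO_s=K_sO_s$ with $O_0=1$ is orthogonal, and $O_s\psi_0=\psi_s$.

The terms of $K_s$ have norms decaying exponentially in the radius of their supports, and balls grow polynomially. For such generators the Lieb–Robinson bound [19, Sections 3 and 4] gives the following, uniformly in $n$ and $s$.

> **(LR)** Let $A$ be supported on $Q_r(v)$ with $\|A\|\le1$, and let $R\ge r$. Then each of $O_sAO_s^{-1}$ and $O_s^{-1}AO_s$ is within $C(r+1)^D\mathrm e^{-c(R-r)}$ in norm of an operator of norm at most $1$ supported on $Q_R(v)$.

**Lemma 9.** *Suppose that $\|A\|\le1$ and $A\psi_s=0$. Suppose also that for every $j\ge r_0$, the operator $A$ is within $C_1\mathrm e^{-c_1j}$ of an operator of norm at most $1$ supported on $Q_j(v)$. Then, with constants depending also on $C_1$ and $c_1$,*
$$\|A\chi\|^2\le C\|(1-P^s_{v,2r_0+2})\chi\|^2+C\sum_{R\ge0}\mathrm e^{-cR}\|(1-P^s_{v,R})\chi\|^2.$$

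*Proof.* Write $P_R=P^s_{v,R}$ and $R_0=2r_0+2$. For $R\ge R_0$ put $j=\lfloor R/2\rfloor-1$, and let $A'$ be the approximation supported on $Q_j(v)$. For a partial configuration $\xi$, write $\psi^\xi=\sqrt{\mu^s(\cdot\mid\xi)}$.

For a configuration $\eta$ outside $Q_j(v)$, set $u(\eta)=\|A'\psi^\eta\|^2\in[0,1]$. This depends only on the values of $\eta$ in $Q_{j+1}(v)$. The vectors $A'\psi^\eta$ have disjoint supports, so $\|A'\psi_s\|^2=\mu^s(u)$.

The range of $P_R$ has the orthonormal basis $\psi^\xi$, where $\xi$ runs over configurations outside $Q_R(v)$. The vectors $A'\psi^\xi$ also have disjoint supports, and $\|A'\psi^\xi\|^2=\mu^s(u\mid\xi)$. By Lemma 8,
$$\|A'P_R\|^2=\max_\xi\mu^s(u\mid\xi)\le\|A'\psi_s\|^2+C\mathrm e^{-cj}.$$
Since $A\psi_s=0$, it follows that $\|AP_R\|\le C\mathrm e^{-cR}$. Finally,
$$A\chi=A(1-P_{R_0})\chi+\sum_{R\ge R_0}AP_R(1-P_{R+1})\chi,$$
and the Cauchy–Schwarz inequality completes the proof. $\square$

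**Lemma 10.** *For all $f$, we have $\operatorname{Ent}_{\mu_\gamma}(f^2)\le C\sum_{q\in Q}\mu_\gamma(\operatorname{Var}_qf)$.*

*Proof.* Let $I_q$ be the identity minus uniform averaging over $x_q$, and put
$$N_s(\chi)=\sum_q\|I_qO_s^{-1}\chi\|^2.$$
By (LR), Lemma 9 applies to $O_sI_qO_s^{-1}$, with $r_0=0$ and $v\in\Lambda$ a vertex of $q$. Summing over $q$ gives
$$N_s(\chi)\le C\sum_r\mathrm e^{-cr}V^s_r(\chi).\tag{3}$$

Lemma 9 also applies at parameter $0$ to $O_s^{-1}(1-P^s_{v,r})O_s$, with $r_0=2r+2$ and constants independent of $r$. The measure $\mu^0$ is uniform, so $1-P^0_{v,R}\le\sum_{q\in Q_R(v)}I_q$. Summing over $v$ gives
$$V^s_r(\chi)\le C(r+1)^DN_s(\chi).\tag{4}$$

By (4), the terms of (3) with $r$ above a suitable constant $R$ contribute at most $N_s(\chi)/2$. Hence $N_1\le CV^1_R$. On each block $Q_R(v)$, the conditional law of $\mu_\gamma$ is within a constant factor of the uniform law, and so satisfies a Poincaré inequality with a bounded constant. Therefore
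$$N_1(f\psi_1)\le C\sum_q\mu_\gamma(\operatorname{Var}_qf).\tag{5}$$

It remains to bound the entropy by $N_1$. Normalize $\mu_\gamma(f^2)=1$, and define
$$\chi_s=O_sO_1^{-1}(f\psi_1),\qquad f_s=\chi_s/\psi_s,\qquad\mathcal E(s)=\mu^s(f_s^2\ln f_s^2).$$
The quantity $N_s(\chi_s)$ does not depend on $s$. The log-Sobolev inequality for the uniform measure gives $\mathcal E(0)\le2N_0(\chi_0)$. Differentiating, and abbreviating $h=h_{v,r}$ and $E=E^s_{v,r}$, we find
$$\mathcal E'(s)=\sum_{v,r}\mu^s\Big[\big(hEf_s-E(hf_s)\big)f_s\ln f_s^2-hf_s^2\Big].$$

Fix $v$, $r$ and the variables outside $Q_r(v)$, and let $\nu$ be the conditional law, so that $\nu(h)=0$. The $\nu$-expectation $T$ of the bracket is homogeneous of degree two in $f_s$. We claim that $|T|\le C\|h\|_\infty\operatorname{Var}_\nu(f_s)$.

By homogeneity we may assume that $\nu(f_s^2)=1$ and $a=\nu(f_s)\ge0$. Write $f_s=1+u$ and $f_s\ln f_s^2=2u+z$, where $|z|\le Cu^2$ for an absolute constant $C$. The terms linear in $u$ cancel, leaving
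$$T=a\,\nu(hz)-\nu(hu)\,\nu(z)-\nu(hu^2).$$
Here $|\nu(hu)|=|\nu(hf_s)|\le\|h\|_\infty$, and $\nu(u^2)=2(1-a)\le2\operatorname{Var}_\nu(f_s)$. This proves the claim.

Together with (4), the claim gives
$$|\mathcal E'(s)|\le C\sum_r\mathrm e^{-cr}V^s_r(\chi_s)\le CN_s(\chi_s).$$
So $\mathcal E(1)\le CN_1(f\psi_1)$, and (5) finishes the proof. $\square$

Both $|Q|$ and $\ln(1/\min\mu_\gamma)$ are $O(n^D)$. Lemma 10 and Theorem 3(b) therefore prove part 1 of Theorem 1.

## 5 Slow Mixing Above the Threshold

Fix $\gamma>\gamma_c$. We partition the state space according to the color that remains after small fat contours are erased.

Take the bichromatic vertices together with all vertices outside $\Lambda$, and call the face-connected components of this set *fat contours*. Fix a large integer $b$. A fat contour is *small* if its $\ell^\infty$-diameter is less than $b$, and *large* otherwise.

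Let $Y$ and $Y'$ be the sets of black and white monochromatic vertices. No edge joins $Y$ to $Y'$, so every edge of $\partial Y$ ends in a fat contour. Each square meets at most one fat contour. Hence the edges between $Y$ and a fat contour $K$ form a cut $\partial A_K$. In the same way, the edges between $Y'$ and $K$ form a cut $\partial A'_K$.

If $K$ is small, Lemma 1 shows that $A_K$ lies in the smallest box containing $K$. It also shows that $A_K\triangle A'_K=K$, since these two finite sets have the same edge boundary. Define the *corrected color*
$$\kappa(v)=\mathbf 1_Y(v)+\sum_{K\text{ small}}\mathbf 1_{A_K}(v)\pmod2.$$
This function changes only across edges that end in a large fat contour.

Divide the box into cubical blocks of side $b$, and keep a central array of $m^D$ blocks, where $m=\lfloor n/b\rfloor-2$. Each kept block then has its concentric cube of side $3b$ inside $\Lambda$. Call a block *clean* if it meets no large fat contour. The function $\kappa$ is constant on a clean block, and it takes the same value on two clean blocks that share a side.

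Let $\mathcal B$ be the set of configurations in which more than two thirds of the blocks are clean with $\kappa=1$. Define $\mathcal W$ in the same way with $\kappa=0$, and let $\mathcal F$ consist of all other configurations.

**Lemma 11.** *We have $\pi(\mathcal B)=\pi(\mathcal W)$. For large $n$, no move of $\mathcal M$ joins $\mathcal B$ to $\mathcal W$.*

*Proof.* Reversing all edges preserves $\pi$ and the fat contours. It exchanges $Y$ with $Y'$ and $A_K$ with $A'_K$. The old and new corrected colors therefore sum, modulo 2, to
$$\mathbf 1_Y+\mathbf 1_{Y'}+\sum_{K\text{ small}}\mathbf 1_K,$$
which equals $1$ outside the large fat contours. So reversal exchanges $\mathcal B$ and $\mathcal W$.

Whether a block is clean, and its corrected color, depend only on edges within distance $O(b)$ of it. One move thus affects a bounded number of blocks. Passing from $\mathcal B$ to $\mathcal W$ requires changing more than a third of them. $\square$

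**Lemma 12.** *If $b$ is a sufficiently large constant, then $\pi(\mathcal F)\le\mathrm e^{-cn^{D-1}}$ for all large $n$.*

*Proof.* Let $r=\lfloor b/(4\rho)\rfloor$. Given a set $\eta\subseteq\Lambda$, call a block *bad* if some vertex $v$ in it is joined to $S_r(v)$ by a face-connected path in $\eta$. A step of such a path has $\ell^\infty$-length at most $2\rho$. Bichromatic vertices are closed in the coupling (1), so every block that is not clean is bad for $\eta=\Lambda\setminus\omega$.

It is therefore enough to find, with high probability, a connected set of more than $\frac23m^D$ blocks none of which is bad. Here blocks are adjacent if they share a side. This event is decreasing in $\eta$, so by Lemma 3 we may sample $\eta$ from $\phi^1_{\Lambda,t^*}$.

Under that measure, condition on all states outside the cube of side $3b$ concentric with a given block. These states determine which blocks at block-distance at least $3$ are bad. The given block is then bad with probability at most $b^D\theta_r(t^*)$. Since $t^*<t_c$, this tends to zero as $b\to\infty$, by Lemma 7.

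By the theorem of Liggett, Schonmann and Stacey [17], the blocks that are not bad dominate independent site percolation with a density that tends to $1$ as $b\to\infty$. Deuschel and Pisztora [8] proved that, once the density is close enough to $1$, independent site percolation on $\{1,\dots,m\}^D$ has a connected open set of more than $\frac23m^D$ sites with probability at least $1-\mathrm e^{-cm^{D-1}}$ for large $m$. On this event the configuration lies in $\mathcal B\cup\mathcal W$. $\square$

By Lemma 11 and reversibility, the stationary flow out of $\mathcal B$ is at most $\pi(\mathcal F)$. Also $\pi(\mathcal B)=(1-\pi(\mathcal F))/2$. Lemma 12 and Theorem 3(a) now give $\tau\ge\mathrm e^{cn^{D-1}}$ for large $n$.

The matching upper bound is the standard canonical path estimate [18], applied to $\mu_\gamma$. Order the squares by the first coordinate of their lexicographically least vertex, and pass from $x$ to $y$ by correcting the variables in this order. Let $z$ be an intermediate state, and let $\bar z$ be the state that takes each variable from the other one of $x$ and $y$. Only $O(n^{D-1})$ vertices lie on both a processed and an unprocessed square, so
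$$\mu_\gamma(x)\mu_\gamma(y)\le\mathrm e^{Cn^{D-1}}\mu_\gamma(z)\mu_\gamma(\bar z).$$
Given the transition at $z$, the state $\bar z$ determines $(x,y)$. Hence the congestion, and with it the mixing time, is at most $\mathrm e^{Cn^{D-1}}$. This completes the proof of Theorem 1.

## 6 Conclusions

On admissible lattices of degree at least $300$, the local chain on weighted even orientations has a single mixing threshold, which depends only on the degree. For $\gamma>1$, the assumption on the degree enters Theorem 1 only through Lemma 6. The same threshold therefore holds in the range $\gamma>1$ on any admissible lattice for which $\phi^0_{t_c}$ has no infinite face-connected open set. We have not tried to optimize the constant $300$.

Our argument does not reach $\mathbb Z^d$ for $d<150$, and in particular it does not settle the original planar conjecture. The case $d=3$ looks special. At $\gamma=5$, the weight of a vertex is one third of the number of ways to group its six edges into pairs of equal color. The model is then a colored loop model, and this suggests a transition of a different kind from the one found here.

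We also leave open the mixing time at $\gamma=\gamma_c$. The free boundary selects the phase with few sources and sinks, so the chain has no evident bottleneck. We conjecture that it mixes in polynomial time.
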